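\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\EI}{\mathbf{EI}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Sharper Sampling Allocation for Inhomogeneous Bayesian Optimization via Sequential Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inhomogeneous Bayesian optimization divides the search space into subdomains and estimates the scale of a Gaussian process in each of them by maximum likelihood. Its allocation theory asks how many evaluations a subdomain needs before the supremum of the Expected Improvement (EI) falls below a level $\delta$. For a kernel of Sobolev order $\alpha$ and an objective of local order $\beta\in(d/2,\alpha]$, Dondjio and Karvonen showed that $O(\delta^{-1/\rho})$ quasi-uniform points suffice, where $\rho\le\min(\beta-d/2,2)/d$. We keep their model and acquisition function and show that a sequential design needs only $O(\delta^{-1/\gamma})$ points, where
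\[
\gamma=\frac{\alpha}{d}\cdot\frac{2\beta-d}{2\alpha-d},
\]
with an arbitrarily small loss in the exponent if $\beta=d/2+1$. The exponent $\gamma$ exceeds $\rho$ for all parameter values and does not saturate. In several regimes, unmodified EI maximization attains it. We also prove that polynomially many evaluations are necessary for deterministic strategies that fill the domain. For Mat\'ern kernels of smoothness $1<\nu<2$ the exponent $\gamma$ is optimal in every dimension and for every $\beta$. For $\beta=\alpha$ it is optimal for every Sobolev kernel.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian process (GP) to the values seen so far and evaluating next where an acquisition function is largest. The standard acquisition function is the Expected Improvement (EI), and a standard stopping rule ends the search when its supremum is small~\cite{jones}.

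A stationary GP treats all parts of the domain alike, although the objective may be smooth in one part and rough in another. Dondjio and Karvonen~\cite{dk} proposed \emph{Inhomogeneous Bayesian Optimization} (IBO), which splits the domain $\X\subset\R^d$ into subdomains $\X_i$ and gives each its own maximum likelihood (ML) scale estimate. Their main theorem concerns the sample sizes $N_i$ that bring all regional EI suprema below a common level $\delta$. If the objective has Sobolev order $\beta_i$ on $\X_i$ and the designs are quasi-uniform, then, apart from some exceptional values of $\beta_i$, it suffices to take
\begin{equation}\label{eq:old}
N_i\asymp\delta^{-1/\rho_i},\qquad \rho_i=\frac{\min(\beta_i-d/2,\,p_i)}{d}.
\end{equation}
Here $p_i=2$ if the regional maximizer is an interior point and $p_i=1$ otherwise.

This leaves two questions open. The points that an acquisition function selects need not be quasi-uniform, so~\eqref{eq:old} does not cover them. Moreover, \eqref{eq:old} is only a sufficient condition. This article shows that designs driven by EI need polynomially fewer points, and it proves lower bounds that match the new exponent in a range of cases.

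\subsection{Related Work}

Most convergence theory for noise-free EI concerns the simple regret of objectives in the reproducing kernel Hilbert space (RKHS) of the kernel. Bull~\cite{bull} found the minimax rate and showed that ML estimation of the prior can destroy convergence. Vazquez and Petit~\cite{vp} sharpened the upper bound for a fixed prior. Nguyen et al.~\cite{nguyen} studied regret under a stopping condition on EI, and recent work gives regret rates for Thompson sampling~\cite{wangts} and for confidence bound methods with estimated parameters~\cite{wangucb}.

For objectives rougher than the kernel, the basic interpolation estimates are due to Narcowich, Ward and Wendland~\cite{nww06}, and the ML scale estimate was analyzed by Karvonen et al.~\cite{karvonen}. Wynne, Briol and Girolami~\cite{wynne} obtained the optimal regret rate in this setting by forcing the search to remain quasi-uniform. To our knowledge, \eqref{eq:old} is the best earlier bound for the EI supremum with an ML scale and misspecified smoothness, and no lower bound was known.

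Our upper bounds use ideas from greedy approximation. Products of successive posterior standard deviations can be bounded through Gram determinants and Kolmogorov widths~\cite{dpw,vp,wsh}. Wenzel, Santin and Haasdonk~\cite{wsh} combined such a bound with the orthogonality of successive updates of the interpolant, and showed that target-dependent interpolation gains a factor $N^{-1/2}$ inside the RKHS. Our safeguard is modeled on the geometry-improving steps of derivative-free trust-region methods~\cite{csv}.

\subsection{Methodology and Contributions}

We work in the setting of~\cite[Section~4]{dk}, recalled in Section~\ref{sec:BO}, without the quasi-uniformity assumption. Let the kernel have Sobolev order $\alpha$, let $\nu=\alpha-d/2$, and put
\begin{equation}\label{eq:gamma}
\gamma_i=\frac{\alpha}{d}\cdot\frac{\beta_i-d/2}{\nu}=\frac{\beta_i-d/2}{d}+\frac{\beta_i-d/2}{2\nu}.
\end{equation}
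Then $\rho_i<\gamma_i\le\beta_i/d$ for all parameter values.

Section~\ref{sec:designs} introduces an EI search with a safeguard against clustering. In Section~\ref{sec:upper} we prove that it reaches the level $\delta$ after $O(\delta^{-1/\gamma_i})$ evaluations in $\X_i$ (Theorem~\ref{thm:safe}). Unmodified EI maximization obeys the same bound if $\beta_i=\alpha$, if $\nu<1$, or if $d=1$, $\nu<2$ and the endpoints are evaluated (Theorem~\ref{thm:plain}). The exponent relating the budgets of two subdomains is $(2\beta_j-d)/(2\beta_i-d)$, wherever the maximizers lie (Corollary~\ref{cor:alloc}).

Section~\ref{sec:lower} proves lower bounds for all deterministic strategies whose fill distance has the optimal order. These strategies may be adaptive and may cluster their points arbitrarily. For every kernel they need order $\delta^{-d/\beta_i}$ points (Theorem~\ref{thm:lowgen}), which matches the upper bound when $\beta_i=\alpha$. For Mat\'ern kernels with $1<\nu<2$ they need $\delta^{-1/\gamma_i+o(1)}$ points for every $\beta_i$ (Theorem~\ref{thm:lowmat}). The reason is that a Mat\'ern interpolant overshoots its data near an isolated dip. Suppressing the overshoot requires closely spaced points, and these allow a rough objective to inflate the scale estimate.

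For example, take $d=2$, the Mat\'ern kernel with $\nu=3/2$, and $\beta_i=3/2$. The bound~\eqref{eq:old} is $\delta^{-4}$. Ours is $\delta^{-12/5}$, and the exponent $12/5$ is optimal.

\section{Bayesian Optimization}\label{sec:BO}

Let $\X=\bigcup_{i=1}^n\X_i$ be a fixed partition. As in~\cite[Section~4]{dk}, the model on a subdomain uses only the data of that subdomain. We therefore describe one subdomain, write $\Omega$ for it, and drop the index $i$. The space $\Hi^\tau(\R^d)$ has squared norm $\int(1+|\xi|^2)^\tau|\hat g(\xi)|^2\,d\xi$, and $\Hi^\tau(\Omega)$ is the space of restrictions with the quotient norm.

\begin{ass}\label{ass}
The following conditions hold throughout the article.
\begin{enumerate}
\item Domain: $\Omega$ is the closure of a bounded Lipschitz domain in $\R^d$.
\item Kernel: the RKHS $\Hi(k)$ of $k$ on $\Omega$ is norm-equivalent to $\Hi^\alpha(\Omega)$, where $\alpha>d/2$.
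\item Objective: $\|f\|_{\Hi^\beta(\Omega)}\le B$, where $d/2<\beta\le\alpha$.
\end{enumerate}
\end{ass}

We write
\[
\nu=\alpha-d/2,\qquad s=\beta-d/2,\qquad \gamma=\frac{\alpha s}{d\nu}.
\]
Unless stated otherwise, the positive constants $c$, $C$ and those hidden in $\lesssim$ depend only on $\Omega$, $k$ and $\beta$. The open ball with center $x$ and radius $r$ is $\Ba(x,r)$. A set is \emph{$q$-separated} if distinct points of it are at distance at least $q$.

Let $|g|_\tau^2=\int|\xi|^{2\tau}|\hat g|^2$, and let $|g|_{\tau,G}$ be the Sobolev--Slobodeckij seminorm of order $\tau$ on an open set $G$. If the sets $G_j$ have bounded overlap, then $\sum_j|g|_{\tau,G_j}^2\lesssim|g|_\tau^2$. We fix $\varphi\in C_c^\infty(\Ba(0,1))$ with $0\le\varphi\le1$ and $\varphi(u)=1$ for $|u|\le1/2$, and put $\varphi_{x,r}=\varphi((\cdot-x)/r)$. Then $\|\varphi_{x,r}\|_{\Hi^\tau}\lesssim r^{d/2-\tau}$ for $r\lesssim1$.

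\subsection{Gaussian Process Regression}

A \emph{design} is a finite non-empty set $Y\subset\Omega$. Its fill distance is $h_Y=\max_{x\in\Omega}\dist(x,Y)$. Under the prior $\mathcal{GP}(0,\sigma^2k)$ the posterior has mean $m_Y$ and variance $\sigma^2P_Y^2$, where
\[
m_Y(x)=k(x,Y)^\top k(Y,Y)^{-1}f(Y),\qquad P_Y(x)^2=k(x,x)-k(x,Y)^\top k(Y,Y)^{-1}k(x,Y).
\]
The ML estimate of the scale is
\[
\hat\sigma_Y=\frac{R_Y}{\sqrt{|Y|}},\qquad R_Y^2=f(Y)^\top k(Y,Y)^{-1}f(Y)=\|m_Y\|_{\Hi(k)}^2 .
\]
We recall some standard facts~\cite{wendland}. Let $k_x=k(\cdot,x)$ and $V_Y=\operatorname{span}\{k_y:y\in Y\}$. The orthogonal complement of $V_Y$ consists of the functions that vanish on $Y$. If $g\in\Hi(k)$ equals $f$ on $Y$, then $m_Y$ is the projection of $g$ onto $V_Y$. Moreover,
\[
P_Y(x)=\dist(k_x,V_Y)=\sup\{|g(x)|:\|g\|_{\Hi(k)}\le1,\ g|_Y=0\}.
\]
Hence $Y\subset Y'$ implies $P_{Y'}\le P_Y$, $R_Y\le R_{Y'}$ and
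\begin{equation}\label{eq:update}
|m_{Y'}(x)-m_Y(x)|\le P_Y(x)\,(R_{Y'}^2-R_Y^2)^{1/2}.
\end{equation}
None of this requires $f\in\Hi(k)$. We also need a local form of the known estimate for functions with scattered zeros~\cite{nww05}.

\begin{lem}\label{lem:zeros}
There are $A\ge2$ and $h_0\in(0,1]$, depending only on $\Omega$ and $\alpha$, with the following property. Let $x\in\Omega$ and $0<h\le h_0$, and suppose that $\dist(u,Y)\le h$ for all $u\in\Omega\cap\Ba(x,Ah)$. Put $G=\Ba(x,2Ah)$. If $g\in\Hi^\alpha(G)$ vanishes on $Y\cap G$, then $|g(x)|\lesssim h^\nu|g|_{\alpha,G}$. In particular, $P_Y(x)\lesssim h^\nu$.
\end{lem}

\begin{proof}
If $Ah$ is small, the cone condition gives a ball $G'\subset\Omega\cap\Ba(x,Ah)$ of radius $cAh$. Every polynomial $p$ of degree less than $\alpha$ satisfies $\sup_G(|p|+Ah|\nabla p|)\le C\sup_{G'}|p|$, with $c$ and $C$ independent of $A$. Therefore
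\[
\sup_{G'}|p|\le\max_{Y\cap G}|p|+(C/A)\sup_{G'}|p|.
\]
Taking $A\ge2C$ gives $\sup_G|p|\lesssim\max_{Y\cap G}|p|$. The Bramble--Hilbert lemma~\cite{ds} and the Sobolev embedding provide such a $p$ with $\sup_G|g-p|\lesssim h^\nu|g|_{\alpha,G}$. Since $g$ vanishes on $Y\cap G$, the same bound holds for $\sup_G|p|$, and hence for $|g(x)|$.
\end{proof}

\subsection{Acquisition Function}

Let $f_Y^*=\max_Yf$, and let $\zeta$ be a standard normal variable. The regional Expected Improvement and its supremum are
\[
\EI_Y(x)=\mathbb{E}\big(m_Y(x)-f_Y^*+\hat\sigma_YP_Y(x)\,\zeta\big)_+,\qquad E_Y=\max_{x\in\Omega}\EI_Y(x).
\]
The function $\EI_Y$ is continuous and vanishes on $Y$, and $E_Y$ is the quantity bounded in~\cite{dk}. The map $(a,b)\mapsto\mathbb{E}(a+b\zeta)_+$ on $\R\times[0,\infty)$ is positively homogeneous, and it is non-decreasing and $1$-Lipschitz in each variable. In particular,
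\begin{equation}\label{eq:EI}
(m_Y-f_Y^*)_+\le\EI_Y\le(m_Y-f_Y^*)_++\hat\sigma_YP_Y .
\end{equation}

\section{Sequential Designs for Inhomogeneous Bayesian Optimization}\label{sec:designs}

Both of our designs proceed in rounds $t=0,1,\dots$ and stop as soon as $E_{Y_t}\le\delta$, where $Y_t$ is the design at the start of round $t$. We abbreviate the subscript $Y_t$ to $t$. Throughout, $z_t$ is any maximizer of $\EI_t$ over $\Omega$.

\subsection{Plain Expected Improvement}

\emph{Plain EI} starts from a fixed design $Y_0$ and sets $Y_{t+1}=Y_t\cup\{z_t\}$. With several subdomains, the IBO rule evaluates next in the subdomain whose acquisition supremum is largest. As long as some supremum exceeds $\delta$, this rule never visits a subdomain whose supremum is at most $\delta$. When all suprema first lie below $\delta$, each subdomain has thus received exactly the points of a separate run of plain EI.

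\subsection{Safeguarded Expected Improvement}

If $f\notin\Hi(k)$, a cluster of points can make $R_Y$ very large. Forbidding close points altogether is not a remedy, since the maximizer of $\EI_t$ may lie next to an earlier point. The following algorithm accepts a close point only after sampling its neighborhood and confirming the predicted gain.

\begin{alg}[Safeguarded EI]\label{alg}
The inputs are the level $\delta$ and a radius $q>0$. Start from a single point. While $E_t>\delta$, perform the following round, in which $Y$ denotes the current design.
\begin{enumerate}
\item If $\dist(z_t,Y)\ge q$, add $z_t$.
\item If $h_Y\ge q$, add a point of $\Omega$ farthest from $Y$.
\item If $z_t$ was not added in Step~1, do the following.
\begin{enumerate}
\item As long as $\Omega\cap\Ba(z_t,(A+1)q)$ contains a point at distance at least $q$ from $Y$, add one such point.
\item Then add $z_t$ if $m_Y(z_t)>f_Y^*+\delta/4$ and $m_Y(z_t)\ge\max_\Omega m_Y-\delta/2$.
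\end{enumerate}
\end{enumerate}
\end{alg}

We call the points added in Step~3(b) \emph{close}. The other points form a $q$-separated set, so the number of points added in one round is bounded in terms of $A$ and $d$. Every evaluation enters the model.

\section{Sampling Allocation Theory for Sequential Designs}\label{sec:upper}

We first bound the number of rounds in terms of the norm $R_t$ of the posterior mean, without using the smoothness of $f$. We then use the smoothness to bound $R_t$.

\subsection{Expected Improvement Decay}

Put $c_0=e^{-\alpha/d}/8$. The first lemma adapts the determinant argument of~\cite{dpw,vp,wsh} to points that are predicted accurately but not necessarily evaluated.

\begin{lem}\label{lem:count}
Let $\eta>0$, let $Y^1\subset\dots\subset Y^{J+1}$ be designs, and let $x_1,\dots,x_J\in\Omega$ satisfy $P_{Y^j}(x_j)>\eta$ and $P_{Y^{j+1}}(x_j)\le c_0\eta$. Then $J\lesssim\eta^{-d/\nu}$.
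\end{lem}

\begin{proof}
Let $v_j$ be the projection of $k_{x_j}$ onto $V_{Y^{j+1}}$. It is at distance at least $\eta/2$ from $V_{Y^j}$, which contains $v_1,\dots,v_{j-1}$. The eigenvalues $\mu_1\ge\dots\ge\mu_J$ of the Gram matrix of the $v_j$ therefore have product at least $(\eta/2)^{2J}$.

For every $l\ge0$ there is a subspace $W_l$ of dimension at most $l$ with $\sup_x\dist(k_x,W_l)\lesssim(l+1)^{-\nu/d}$. For large $l$ this follows by applying Lemma~\ref{lem:zeros} to a maximal $Cl^{-1/d}$-separated set, and for small $l$ we take $W_l=\{0\}$. The Eckart--Young theorem gives $\sum_{i>l}\mu_i\le\sum_i\dist(v_i,W_l)^2$. With $l=\lfloor j/2\rfloor$ we obtain
\[
\mu_j\le\frac{2J}{j}\big(Cj^{-\nu/d}+c_0\eta\big)^2\le2\Big(\frac Jj\Big)^{2\alpha/d}\big(CJ^{-\nu/d}+c_0\eta\big)^2 .
\]
Multiplying over $j$ and using $J^J/J!\le e^J$ yields
\[
\eta/2\le\sqrt2\,e^{\alpha/d}\big(CJ^{-\nu/d}+c_0\eta\big)\le C'J^{-\nu/d}+\eta/4. \qedhere
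\]
\end{proof}

The next lemma replaces the regional regret bound of~\cite{dk}, which is the source of the saturation in~\eqref{eq:old}. Its idea is that a maximizer of EI collects almost all of the predicted gain, so a large EI in the following round requires the model to be uncertain or to have changed.

\begin{lem}\label{lem:rounds}
Let $0<\delta\le R$, and let $Y_0\subset\dots\subset Y_T$ be designs with $R_T\le R$. Suppose that for every $t<T$ we have $E_t>\delta$, $P_{t+1}(z_t)\le c_0\delta/R$, and
\begin{equation}\label{eq:dich}
m_{t+1}(z_t)\le f_{t+1}^*+\delta/4\qquad\text{or}\qquad m_{t+1}(z_t)<\max_\Omega m_{t+1}-\delta/2 .
\end{equation}
Then $T\lesssim(R/\delta)^{d/\alpha}$. The last two hypotheses hold automatically if $z_t\in Y_{t+1}$.
\end{lem}

\begin{proof}
If $t<T$ and $\hat\sigma_tP_t(z_t)\le\delta/8$, then \eqref{eq:EI} and $\EI_t(z_t)=E_t>\delta$ give
\begin{equation}\label{eq:star}
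m_t(z_t)>f_t^*+7\delta/8\qquad\text{and}\qquad m_t(z_t)\ge\max_\Omega m_t-\delta/8 .
\end{equation}
If $Y_{t+1}=Y_t$, then $\hat\sigma_tP_t(z_t)\le c_0\delta$, and \eqref{eq:star} contradicts \eqref{eq:dich}. Hence $|Y_t|\ge t+1$.

Put $\eta=(\delta/R)^{\nu/\alpha}\ge\delta/R$ and $Q=(R/\delta)^{d/\alpha}\ge1$, so that $Q=\eta^{-d/\nu}=(R\eta/\delta)^2$. For $t\le T-2$ consider the conditions
\[
\text{(a) } \max\big(P_t(z_t),P_t(z_{t+1})\big)\le\eta,\qquad
\text{(b) } R_{t+1}^2-R_t^2\le\Big(\frac{\delta}{8\eta}\Big)^2,\qquad
\text{(c) } t\ge64Q .
\]
We have $P_{t+2}\le c_0\eta$ at both $z_t$ and $z_{t+1}$. Lemma~\ref{lem:count}, applied separately to the even and the odd indices at which (a) fails, shows that there are $O(Q)$ such indices. The increments in (b) are non-negative and sum to at most $R^2$, so (b) fails at most $64Q$ times. Condition (c) also fails $O(Q)$ times. It remains to show that no $t\le T-2$ satisfies all three conditions.

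Suppose that $t$ does. By (c), both $\hat\sigma_t$ and $\hat\sigma_{t+1}$ are at most $\delta/(8\eta)$. By (a), \eqref{eq:star} then holds at $t$ and at $t+1$. By (a), (b) and \eqref{eq:update}, we have $|m_{t+1}-m_t|\le\delta/8$ at $z_t$ and at $z_{t+1}$. Thus
\[
m_{t+1}(z_{t+1})\le m_t(z_{t+1})+\delta/8\le m_t(z_t)+\delta/4\le m_{t+1}(z_t)+3\delta/8 .
\]
Together with \eqref{eq:star} at $t+1$, this gives $m_{t+1}(z_t)>f_{t+1}^*+\delta/2$ and $m_{t+1}(z_t)\ge\max_\Omega m_{t+1}-\delta/2$, contradicting \eqref{eq:dich}.
\end{proof}

\subsection{Sampling Allocation under Sobolev Smoothness}

For separated designs the following bound is known~\cite{nww06}. We also need it for designs that contain arbitrarily close pairs.

\begin{lem}\label{lem:norm}
Let $0<q\le1$. Suppose that $Y$ is $q$-separated, or that $s>1$ and $Y$ is a union of two $q$-separated sets, or that $\beta=\alpha$. Then some $g\in\Hi(k)$ equals $f$ on $Y$ and satisfies
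\[
R_Y\le\|g\|_{\Hi(k)}\le C_1Bq^{s-\nu},\qquad \sup_\Omega|f-g|\le C_1Bq^s .
\]
\end{lem}

\begin{proof}
If $\beta=\alpha$, take $g=f$. Otherwise extend $f$ to $\R^d$ with $\|f\|_{\Hi^\beta}\le B$, and let $f_1$ be its part with frequencies $|\xi|\le1/q$. Then $\|f_1\|_{\Hi^\alpha}\lesssim Bq^{s-\nu}$. The function $F(u)=(f-f_1)(qu)$ has only frequencies $|\xi|\ge1$, so $\|F\|_{\Hi^\beta}\lesssim|F|_\beta\le Bq^s$.

Call two points of $Y/q$ a pair if their distance is less than $1/10$. Any third point is at distance more than $9/10$ from both members of a pair. To an unpaired point $z$ assign the function $F(z)\varphi_{z,1/20}$. To a pair $\{z,z'\}$ assign the function
\[
u\mapsto\Big(F(z)+\big(F(z')-F(z)\big)\frac{(u-z)\cdot(z'-z)}{|z'-z|^2}\Big)\varphi_{z,1/5}(u).
\]
These functions have disjoint supports, and their sum $\tilde F$ equals $F$ on $Y/q$. By the Sobolev embedding into $C^0$, or into $C^1$ when $s>1$, each of them has $\Hi^{\lceil\alpha\rceil}$ norm $\lesssim\|F\|_{\Hi^\beta(\Ba(z,1))}$. The balls $\Ba(z,1)$ have bounded overlap, so $\|\tilde F\|_{\Hi^{\lceil\alpha\rceil}}\lesssim Bq^s$. Now take $g=f_1+\tilde F(\cdot/q)$. Both bounds follow, because $\|\tilde F(\cdot/q)\|_{\Hi^\alpha}\le q^{-\nu}\|\tilde F\|_{\Hi^\alpha}$ and $f-g=(F-\tilde F)(\cdot/q)$.
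\end{proof}

\begin{thm}\label{thm:safe}
Suppose that $s\ne1$ or $\beta=\alpha$. There are constants $\Lambda,\delta_0>0$ such that, for $0<\delta\le\delta_0B$, Algorithm~\ref{alg} with $q=(\delta/(\Lambda B))^{1/s}$ stops at a design $Y$ with
\[
E_Y\le\delta\qquad\text{and}\qquad|Y|\lesssim(B/\delta)^{1/\gamma}.
\]
For every $N\le|Y|$, its first $N$ points have fill distance at most $\Gamma_0N^{-1/d}$, where $\Gamma_0$ depends only on $\Omega$ and $\alpha$.
\end{thm}

\begin{proof}
Put $R=C_1Bq^{s-\nu}$, and call a design \emph{admissible} if it satisfies a hypothesis of Lemma~\ref{lem:norm}. After choosing $\Lambda$ below, we take $\delta_0$ so small that $q\le h_0$ and $\delta\le R$.

Suppose that $Y$ is admissible and that every point of $\Omega\cap\Ba(z,(A+1)q)$ is within $q$ of $Y$. On $\Omega\cap\Ba(z,q)$, Lemma~\ref{lem:zeros} gives $P_Y\lesssim q^\nu$. With $g$ from Lemma~\ref{lem:norm}, we get $|f-m_Y|\le|f-g|+P_Y\|g\|_{\Hi(k)}\lesssim Bq^s$ on the same set. Since $Bq^s=\delta/\Lambda$ and $Rq^\nu=C_1\delta/\Lambda$, a large $\Lambda$ ensures that
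\begin{equation}\label{eq:local}
P_Y\le c_0\delta/R\qquad\text{and}\qquad|f-m_Y|\le\delta/16\qquad\text{on }\Omega\cap\Ba(z,q).
\end{equation}
If $s<1$, the H\"older embedding lets us also ensure that $|f(x)-f(y)|\le\delta/8$ whenever $|x-y|\le q$.

We show by induction that the design is always admissible. We may assume $\beta<\alpha$. It suffices to show that there are no close points if $s<1$, and that the close points are $q$-separated if $s>1$. Suppose this has held so far, and that Step~3(b) is about to add $z_t$ to $Y$. If $s<1$, then \eqref{eq:local} and $\dist(z_t,Y)<q$ give
\[
m_Y(z_t)\le f(z_t)+\delta/16\le f_Y^*+3\delta/16,
\]
so the test in Step~3(b) fails. If $s>1$, suppose that an earlier close point $z$ satisfies $|z_t-z|<q$, and let $Y'$ be the design to which $z$ was added. Then \eqref{eq:local} holds around $z$ for both $Y'$ and $Y_t$. Since $z$ passed the test,
\[
m_t(z_t)\le m_{Y'}(z_t)+\frac{\delta}{8}\le m_{Y'}(z)+\frac{5\delta}{8}\le f(z)+\frac{11\delta}{16}\le f_t^*+\frac{11\delta}{16}.
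\]
Also $\hat\sigma_tP_t(z_t)\le\delta/8$. By \eqref{eq:EI} we have $E_t<\delta$, so round $t$ would not have been started. This completes the induction.

Consequently $R_t\le R$ for all $t$. If $z_t\notin Y_{t+1}$, then \eqref{eq:local} gives $P_{t+1}(z_t)\le c_0\delta/R$, and the failure of the test is exactly \eqref{eq:dich}. By Lemma~\ref{lem:rounds}, the number of rounds, and hence of points, is
\[
\lesssim(R/\delta)^{d/\alpha}\lesssim q^{-d\nu/\alpha}\lesssim(B/\delta)^{1/\gamma}.
\]

Finally, let $t\ge1$. Either $h_t<q$, or Step~2 has added $t$ points that are $h_t$-separated. In the first case $h_t\lesssim|Y_t|^{-1/d}$, because $|Y_t|\lesssim q^{-d\nu/\alpha}$ gives $|Y_t|\le q^{-d}$ when $\delta_0$ is small. In the second case $h_t\lesssim t^{-1/d}$. Each round adds a bounded number of points, so the bound on the fill distance follows.
\end{proof}

If $s=1$ and $\beta<\alpha$, a case also excluded in~\cite{dk}, the theorem applies with any smaller value of $\beta$. It then gives every exponent below $\gamma$. The radius $q$ depends on $\beta$ and $B$, as do the sample sizes~\eqref{eq:old}. In the following cases neither these parameters nor the safeguard are needed.

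\begin{thm}\label{thm:plain}
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\beta=\alpha$;
\item[(ii)] $\nu<1$;
\item[(iii)] $d=1$, $\nu<2$, and $Y_0$ contains both endpoints of $\Omega$.
\end{enumerate}
Then, for $0<\delta\le B$, plain EI reaches $E_t\le\delta$ after at most $C(B/\delta)^{1/\gamma}$ evaluations, where $C$ may also depend on $Y_0$.
\end{thm}

\begin{proof}
Suppose that $T\ge1$ and $E_t>\delta$ for all $t<T$. By Lemma~\ref{lem:rounds} it suffices to prove that $R_T/\delta\lesssim(B/\delta)^{\nu/s}$. In case (i) this says that $R_T\lesssim B$, which is clear.

In the other cases, let $y$ be a point of $Y_t$ nearest to $z_t$, and put $\Delta=|z_t-y|$. We claim that $E_t\lesssim R_t\Delta^\nu$. In case (ii), the H\"older embedding gives $|m_t(z_t)-m_t(y)|\lesssim R_t\Delta^\nu$ and $P_t(z_t)\lesssim\Delta^\nu$. The claim follows from \eqref{eq:EI} and $m_t(y)\le f_t^*$.

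In case (iii), the point $z'=2z_t-y$ lies in $\Omega$, because $\Delta$ is at most the distance from $z_t$ to either endpoint. Since $\nu<2$, the Cauchy--Schwarz inequality shows that every $g\in\Hi^\alpha(\R)$ satisfies
\[
|g(y)-2g(z_t)+g(z')|\lesssim\int\min(1,\Delta^2\xi^2)|\hat g(\xi)|\,d\xi\lesssim\Delta^\nu|g|_\alpha .
\]
Applying this to $m_t$ and to the functions that vanish on $Y_t$ gives
\[
m_t(z_t)-f_t^*\le\tfrac12\big(m_t(z')-f_t^*\big)+CR_t\Delta^\nu,\qquad P_t(z_t)\le\tfrac12P_t(z')+C\Delta^\nu .
\]
Hence $E_t\le\frac12\EI_t(z')+2CR_t\Delta^\nu\le\frac12E_t+2CR_t\Delta^\nu$, which proves the claim.

It follows that $Y_T$ is $q$-separated with $q=c\min(1,(\delta/R_T)^{1/\nu})$, where $c\le1$ depends on $Y_0$. Lemma~\ref{lem:norm} gives $R_T\lesssim B\max(1,(R_T/\delta)^{1-s/\nu})$. Since $B/\delta\ge1$ and $\nu\ge s$, this implies $R_T/\delta\lesssim(B/\delta)^{\nu/s}$.
\end{proof}

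\begin{cor}\label{cor:alloc}
Suppose that Assumption~\ref{ass} holds on each $\X_i$ with parameters $\beta_i$ and $B_i$, where $\beta_i-d/2\ne1$ or $\beta_i=\alpha$. For all small $\delta$, running Algorithm~\ref{alg} in each subdomain brings every regional EI supremum to at most $\delta$, using at most $\bar N_i=C_i(B_i/\delta)^{1/\gamma_i}$ evaluations in $\X_i$. As $\delta\to0$, these budgets satisfy
\[
\bar N_i\asymp\bar N_j^{\,r_{ij}},\qquad r_{ij}=\frac{2\beta_j-d}{2\beta_i-d}.
\]
If each subdomain satisfies one of the conditions of Theorem~\ref{thm:plain}, the IBO rule with plain EI stays within budgets of the same order.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:safe} or Theorem~\ref{thm:plain} to each subdomain. By \eqref{eq:gamma}, $\gamma_j/\gamma_i=r_{ij}$.
\end{proof}

\section{Lower Bounds for Sampling Allocation}\label{sec:lower}

A small EI supremum says little if part of the domain has never been examined. We therefore keep the condition that~\cite{dk} imposes on the fill distance, but not the condition on the separation of the points.

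\begin{defn}
A \emph{strategy} is a deterministic rule that chooses distinct points $x_1,x_2,\ldots\in\Omega$ from the values of $f$ at the earlier points. It may depend on $\delta$, $\beta$ and $B$. Its \emph{cost} at $f$ is the least $N$ with $E_{\{x_1,\dots,x_N\}}\le\delta$, or $\infty$ if there is none. It is \emph{$\Gamma$-filling} if $h_{\{x_1,\dots,x_N\}}\le\Gamma N^{-1/d}$ whenever $\|f\|_{\Hi^\beta(\Omega)}\le B$ and $N$ is at most the cost. We write $N^*(\delta)$ for the infimum, over $\Gamma$-filling strategies, of the supremum of the cost over $\|f\|_{\Hi^\beta(\Omega)}\le B$.
\end{defn}

We fix $\Gamma\ge\Gamma_0$, so that Algorithm~\ref{alg} is $\Gamma$-filling. Constants in this section may also depend on $\Gamma$.

\subsection{General Kernels}

\begin{lem}\label{lem:var}
Suppose that $f$ equals a constant $a\le0$ on a ball $G\subset\Omega$. If $|Y|=N$ and $h_Y\le\Gamma N^{-1/d}$, then
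\[
R_YN^{-\alpha/d}\lesssim E_Y+(f_Y^*-a)_+,
\]
with a constant that also depends on the radius of $G$.
\end{lem}

\begin{proof}
Put $v=R_YN^{-\alpha/d}=\hat\sigma_YN^{-\nu/d}$ and $h=\Gamma N^{-1/d}$. We first find $x\in\Omega$ with $\dist(x,Y)\gtrsim h$ and $m_Y(x)\ge a-Cv$. If $N$ is bounded, a point farthest from $Y$ will do, since $|m_Y|\lesssim R_Y$ and $a\le0$.

If $N$ is large, $G$ contains $\gtrsim N$ disjoint balls of radius $(2A+1)h$. Extend $m_Y$ to $\R^d$ with $\Hi^\alpha$ norm $\lesssim R_Y$. By Markov's inequality, one of these balls, say $G'$, contains $O(1)$ points of $Y$ and satisfies $|m_Y|_{\alpha,G'}^2\lesssim R_Y^2/N$. Some point $x$ within $h$ of its center has $\dist(x,Y)\gtrsim h$. Lemma~\ref{lem:zeros}, applied to $m_Y-a$, gives $|m_Y(x)-a|\lesssim h^\nu R_YN^{-1/2}\lesssim v$.

The function $\varphi_{x,ch}$ vanishes on $Y$, so $P_Y(x)\gtrsim h^\nu$ and $\hat\sigma_YP_Y(x)\ge c'v$. If $v\le(f_Y^*-a)_+$, there is nothing to prove. Otherwise $E_Y\ge\EI_Y(x)\ge v\,\mathbb{E}(c'\zeta-C-1)_+\gtrsim v$.
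\end{proof}

\begin{thm}\label{thm:lowgen}
For every integer $\bar N\ge1$ there is an $f$ with $\|f\|_{\Hi^\beta(\Omega)}\le B$ such that $E_Y\gtrsim B\bar N^{-\beta/d}$ for every design with $|Y|\le\bar N$ and $h_Y\le\Gamma|Y|^{-1/d}$. Consequently, $N^*(\delta)\gtrsim(B/\delta)^{d/\beta}$.
\end{thm}

\begin{proof}
Fix pairwise disjoint balls $G$ and $\Ba(w_j,(4A+1)r_j)$, $j\ge0$, in $\Omega$, where $r_j=c2^{-j}\le h_0/2$. Let $J\ge0$ be the least integer with $2^{Jd}\ge\bar N$, and put
\[
f=-b\Big(1+\sum_{j=0}^J2^{jd/2}\varphi_{w_j,r_j}\Big),\qquad b=c'B2^{-J\beta}.
\]
Then $\|f\|_{\Hi^\beta(\Omega)}\lesssim b2^{J\beta}$, so the norm is at most $B$ if $c'$ is small.

Let $N=|Y|$. We claim that $R_Y\gtrsim bN^{\alpha/d}$. Since $|f|\ge b$, we always have $R_Y\gtrsim b$, which suffices for bounded $N$. Otherwise let $j\le J$ be the largest index with $r_j\ge2\Gamma N^{-1/d}$, so that $2^j\gtrsim N^{1/d}$. Some $y\in Y$ is within $r_j/2$ of $w_j$, and there $m_Y(y)+b=-b2^{jd/2}$. Every point of $\Omega$ is within $2r_j$ of the set $Y\setminus\Ba(w_j,r_j)$, and $m_Y+b$ vanishes at the points of this set that lie in $\Ba(y,4Ar_j)$. Lemma~\ref{lem:zeros} with $h=2r_j$ gives $b2^{jd/2}\lesssim2^{-j\nu}R_Y$, which proves the claim. Lemma~\ref{lem:var} with $a=-b\ge f_Y^*$ now yields $E_Y\gtrsim b$.
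\end{proof}

\subsection{Mat\'ern Kernels}

In this subsection $k$ is a Mat\'ern kernel of smoothness $1<\nu<2$. For $\lambda>0$ put
\[
\langle g,g'\rangle_\lambda=\int(\lambda^2+|\xi|^2)^\alpha\,\hat g\,\overline{\hat g'}\,d\xi,\qquad\|g\|_\lambda^2=\langle g,g\rangle_\lambda .
\]
These norms scale as $\|g(L\,\cdot)\|_{L\lambda}=L^\nu\|g\|_\lambda$. The Fourier transform of the kernel is proportional to $(\lambda_0^2+|\xi|^2)^{-\alpha}$ for some $\lambda_0>0$. We regard $m_Y$, a combination of translates of the kernel, as a function on $\R^d$. Then $R_Y$ is a fixed multiple of $\|m_Y\|_{\lambda_0}$, and $\langle m_Y,g\rangle_{\lambda_0}=0$ for every $g\in\Hi^\alpha(\R^d)$ that vanishes on $Y$. Since $\nu>1$, we also have $m_Y\in\Hi^{\alpha+1}(\R^d)$.

We use the following Hardy-type inequality for $g\in\Hi^\alpha(\R^d)$:
\begin{equation}\label{eq:hardy}
\sum_{j\in\mathbb{Z}}\Big(2^{-j\nu}\sup_{|u|\le2^j}|g(u)-g(0)-\nabla g(0)\cdot u|\Big)^2\lesssim|g|_\alpha^2 .
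\end{equation}
To see it, bound the Taylor remainder by $C\int\min(|u|^2|\xi|^2,|u||\xi|)|\hat g|$. Let $e_l^2$ be the integral of $|\xi|^{2\alpha}|\hat g|^2$ over $2^{-l}\le|\xi|<2^{1-l}$. By the Cauchy--Schwarz inequality, the $j$th bracket in \eqref{eq:hardy} is $\lesssim\sum_l\min(2^{(j-l)(2-\nu)},2^{(j-l)(1-\nu)})e_l$. This is a convolution of $(e_l)$ with a summable sequence, and \eqref{eq:hardy} follows. By translation, it implies
\begin{equation}\label{eq:taylor}
|g(u)-g(z)-\nabla g(z)\cdot(u-z)|\lesssim|g|_\alpha|u-z|^\nu .
\end{equation}

The next lemma says that an interpolant of the data $1,0,0,\dots$ must take negative values. If it did not, its gradient would vanish at the zeros, and its norm would be stationary under a dilation of the design. But the norm has a non-zero scaling degree. This is the dilation argument of Derrick~\cite{derrick} and Pohozaev~\cite{pohozaev}, which we localize by averaging over dyadic cutoffs.

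\begin{lem}[Overshoot]\label{lem:gibbs}
Let $\kappa=(2d+4)\nu/(\nu-1)$ and $K>0$. The following holds for all sufficiently large $M$ and all $0<\lambda\le KM^{-2}$. Let $Z\subset\R^d$ be finite, and let $U\in\Hi^{\alpha+1}(\R^d)$ be real-valued. Suppose that
\begin{enumerate}
\item $\|U\|_\lambda\le K$, and $\langle U,g\rangle_\lambda=0$ for every $g\in\Hi^\alpha(\R^d)$ that vanishes on $Z$;
\item the set $Z_0=Z\cap\Ba(0,M/2)$ is $(2M)^{-1}$-separated and contains $0$ and a unit vector $z_1$;
\item $U(0)=1$, and $U=0$ on $Z_0\setminus\{0\}$.
\end{enumerate}
Then $U(u)<-M^{-\kappa}$ for some $u\in\Ba(0,M)$.
\end{lem}

\begin{proof}
Constants in this proof depend only on $d$, $\nu$ and $K$. Suppose that $U\ge-M^{-\kappa}$ on $\Ba(0,M)$. Apply \eqref{eq:taylor} in the direction of $-\nabla U(z)$, with step $1$ for $z=0$ and step $M^{-\kappa/\nu}$ for the other points of $Z_0$. This gives
\begin{equation}\label{eq:grad}
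|\nabla U(0)|\lesssim1,\qquad|\nabla U(z)|\lesssim M^{-2d-4}\quad\text{for }z\in Z_0\setminus\{0\}.
\end{equation}
Let $Dg(u)=u\cdot\nabla g(u)$. Fix $\psi\in C_c^\infty(\Ba(0,3))$ with $0\le\psi\le1$ and $\psi=1$ on $\Ba(0,2)$. Put $\psi_j=\psi(2^{-j}\cdot)$, $W_j=\psi_jU$ and $J_*=\lfloor\log_2(M/8)\rfloor$. We estimate $\langle U,DW_J\rangle_\lambda$ for $0\le J\le J_*$ in two ways.

\emph{Step 1: the inner product is small.} The function $DW_J$ vanishes at $0$ and outside $\Ba(0,3M/8)$. This ball contains $O(M^{2d})$ points of $Z$, and $|DW_J|\lesssim M^{-2d-3}$ at each of them by \eqref{eq:grad}. The sum of $DW_J(z)\varphi_{z,1/(2M)}$ over these points agrees with $DW_J$ on $Z$, and its norm is $\lesssim M^{2d}M^{-2d-3}M^\nu\le M^{-1}$. By the first hypothesis,
\begin{equation}\label{eq:small}
|\langle U,DW_J\rangle_\lambda|\lesssim M^{-1}.
\end{equation}

\emph{Step 2: the inner part is positive.} The Fourier transform of $DW_J$ is $-\dv(\xi\hat W_J)$. Integration by parts and Young's inequality give
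\[
\langle W_J,DW_J\rangle_\lambda=\nu\|W_J\|_\lambda^2-\alpha\lambda^2\int(\lambda^2+|\xi|^2)^{\alpha-1}|\hat W_J|^2\ge\frac\nu2|W_J|_\alpha^2-C\lambda^{2\alpha}\|W_J\|_{L^2}^2 .
\]
By \eqref{eq:taylor} and \eqref{eq:grad}, $|U|\lesssim M^\nu$ on $\Ba(0,M)$, so the last term is $O((\lambda M)^{2\alpha})=O(M^{-2\alpha})$. Since $W_J=U$ on $\Ba(0,2)$, \eqref{eq:taylor} also gives $1=W_J(0)-W_J(z_1)\le|\nabla U(z_1)|+C|W_J|_\alpha$. Hence, for large $M$,
\begin{equation}\label{eq:pos}
\langle W_J,DW_J\rangle_\lambda\gtrsim1 .
\end{equation}

\emph{Step 3: the remainder is small for some $J$.} Put $\chi_0=\psi_0$ and $G_0=\Ba(0,7)$. For $j\ge1$ put $\chi_j=\psi_j-\psi_{j-1}$ and $G_j=\{2^{j-1}<|u|<7\cdot2^j\}$. Both $\chi_j$ and $\chi_{j+1}$ are supported in $G_j$. Define
\[
a_j^2=|U|_{\alpha,G_j}^2+2^{-2j\alpha}\|U\|_{L^2(G_j)}^2,\qquad\omega_{ij}=\langle\chi_iU,D(\chi_jU)\rangle_\lambda .
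\]
Then $\sum_ja_j^2\lesssim1$. This follows from the bounded overlap of the $G_j$ and from \eqref{eq:hardy}, because the Taylor polynomial of $U$ at $0$ contributes $O(2^{-2j(\nu-1)})$ to $a_j^2$. We claim that for $j\le J_*$,
\begin{equation}\label{eq:omega}
|\omega_{j+1,j}|\lesssim a_j^2,\qquad|\omega_{ij}|\lesssim2^{-(i-j)(d+\nu)}a_ia_j\quad\text{for }i\ge j+2 .
\end{equation}

For the first bound, rescale by $2^j$ and multiply $U(2^j\cdot)$ by a fixed cutoff supported in $2^{-j}G_j$ that equals $1$ on the rescaled supports of $\chi_j$ and $\chi_{j+1}$. The resulting function $g\in\Hi^{\alpha+1}$ has $\|g\|_{\Hi^\alpha}\lesssim2^{j\nu}a_j$. It therefore suffices to show that $|\langle\chi g,D(\chi'g)\rangle_\mu|\lesssim\|g\|_{\Hi^\alpha}^2$ for fixed real $\chi,\chi'\in C_c^\infty$ and $\mu=2^j\lambda\le1$. Let $\mathcal{J}$ be the Fourier multiplier with symbol $(\mu^2+|\xi|^2)^{\alpha/2}$. The gradient of this symbol is at most $\alpha(1+|\xi|)^{\alpha-1}$. By Peetre's and Young's inequalities, the commutator of $\mathcal{J}$ with multiplication by a fixed test function maps $\Hi^{\alpha-1}$ to $L^2$ and $\Hi^\alpha$ to $\Hi^1$, uniformly in $\mu$. With $V(u)=\chi'(u)u$, we can thus write
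\[
\mathcal{J}(\chi g)=\chi\mathcal{J}g+w_1,\qquad\mathcal{J}D(\chi'g)=V\cdot\nabla\mathcal{J}g+w_0,\qquad\|w_1\|_{\Hi^1}+\|w_0\|_{L^2}\lesssim\|g\|_{\Hi^\alpha}.
\]
Integration by parts gives
\[
\langle\chi g,D(\chi'g)\rangle_\mu=\int\Big(w_0\,\mathcal{J}(\chi g)-\tfrac12\dv(\chi V)(\mathcal{J}g)^2-\dv(w_1V)\,\mathcal{J}g\Big)=O\big(\|g\|_{\Hi^\alpha}^2\big).
\]

For the second bound, note that the supports of $\chi_i$ and $\chi_j$ are at distance at least $2^{i-2}$. Away from the origin, the inverse Fourier transform of $(\lambda^2+|\xi|^2)^\alpha$ is a smooth function $\Psi$ with $|\Psi(u)|+|u||\nabla\Psi(u)|\lesssim|u|^{-d-2\alpha}$. For $\lambda=1$ this is the kernel estimate for symbols of order $2\alpha$~\cite[Chapter~VI, \S4]{stein}, and other $\lambda$ follow by scaling. Moving $D$ onto $\Psi$ gives
\[
|\omega_{ij}|\lesssim2^{-i(d+2\alpha)}\|\chi_iU\|_{L^1}\|\chi_jU\|_{L^1}.
\]
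Since $\|\chi_jU\|_{L^1}\lesssim2^{j(d+\nu)}a_j$ and $d+2\alpha=2(d+\nu)$, this proves \eqref{eq:omega}.

Now $U-W_J=\sum_{i>J}\chi_iU$ in $\Hi^\alpha$, so
\[
\sum_{J=0}^{J_*}|\langle U-W_J,DW_J\rangle_\lambda|\le\sum_{j\le J_*}\sum_{i>j}(i-j)|\omega_{ij}|\lesssim\sum_ja_j^2\lesssim1 .
\]
Some term on the left is therefore $O(1/\log M)$. For large $M$ this contradicts \eqref{eq:small} and \eqref{eq:pos}.
\end{proof}

The second ingredient shows that a single closely spaced evaluation allows the objective to force either a large overshoot or a large norm.

\begin{lem}\label{lem:last}
There is a constant $\Theta\ge2$ with the following property. Let $Y\subset\R^d$ be finite, let $0<\dist(x,Y)\le q\le1$, and let $f\colon\R^d\to[-b,b]$ with $b>0$. Then there is a $g\in\Hi^\alpha(\R^d)$, supported in $\Ba(x,2q)$ and vanishing on $Y$, with $|g|\le b$ and $\|g\|_{\Hi^\beta}\lesssim bq^{-s}$, such that every $m\in\Hi^\alpha(\R^d)$ with $m=f+g$ on $Y\cup\{x\}$ and $m\le3b$ on $\Ba(x,\Theta q)$ satisfies $|m|_\alpha\gtrsim bq^{-\nu}$.
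\end{lem}

\begin{proof}
By translation and scaling we may take $x=0$ and $q=b=1$. Put $\chi=\varphi_{0,2}$, and choose $y\in Y$ with $|y|\le1$. For a function $v$, define the seminorm
\[
[v]=\inf\big\{\|w\|_{\Hi^\alpha}:w=\chi\cdot(v-v(y))\text{ on }Y\cup\{0\}\big\}.
\]
Let $g_0$ have the least $\Hi^\alpha$ norm among functions that vanish on $Y$ and equal $1$ at $0$. Put $g=\pm c\chi g_0/\|g_0\|_{\Hi^\alpha}$, with the constant $c$ so small that $|g|\le1$. Then $\|g\|_{\Hi^\beta}\lesssim1$ and $[g]=c$. By the triangle inequality, we can choose the sign so that $[f+g]\ge c$. For $m$ as in the statement, \eqref{eq:taylor} gives
\[
c\le\|\chi\cdot(m-m(y))\|_{\Hi^\alpha}\lesssim|m|_\alpha+\sup_{\Ba(0,2)}|m-m(y)|\lesssim|m|_\alpha+|\nabla m(0)|.
\]
Since $m(0)\ge-2$ and $m\le3$ on $\Ba(0,\Theta)$, it also gives $|\nabla m(0)|\le5/\Theta+C\Theta^{\nu-1}|m|_\alpha$. For a large enough constant $\Theta$ we conclude that $|m|_\alpha\gtrsim1$.
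\end{proof}

\begin{thm}\label{thm:lowmat}
Let $k$ be a Mat\'ern kernel with $1<\nu<2$, and let $\varepsilon>0$. If $\delta/B$ is sufficiently small, then
\[
N^*(\delta)\ge(B/\delta)^{1/\gamma-\varepsilon}.
\]
\end{thm}

\begin{proof}
Since $E_Y$ is positively homogeneous in $f$, we may take $B=1$. For a small fixed $\varepsilon'>0$ and $\delta<1$, put
\[
M=\delta^{-\varepsilon'},\qquad b=M^\kappa\delta,\qquad q=(Mb)^{1/s}.
\]
We take $\varepsilon'$ so small that $q\le M^{-2}$ and $(\kappa+1)\varepsilon'<\gamma\varepsilon$. Constants may depend on $\varepsilon'$, and $\delta$ is assumed small. Given a $\Gamma$-filling strategy, we construct $f$ while the strategy runs, never changing a value that has been reported.

\emph{The construction.} Fix three disjoint closed balls in $\Omega$, and let $r>0$ be less than half of each of their mutual distances. At least two of them miss $\Ba(x_1,r)$. Call these $G$ and $G'$, and let $w$ be the center of $G'$. Start with $f=-b\varphi_{x_1,r}$ and report $f(x_1)$.

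Some later points will be declared \emph{dips}. If dips exist, $S$ denotes the set of dips and $L$ the least distance from a dip to another design point. Until then, $S=\{w\}$ and $L=M^{-2}$. Define the threshold
\[
\theta(u)=\frac1M\Big(L-\frac{\dist(u,S)}{M}\Big)_+ .
\]
Suppose that the strategy proposes $x$ when the design is $Y$, and put $\Delta=\dist(x,Y)$. Declare $x$ a dip if $\Delta<\theta(x)$ and none of the points of $Y$ nearest to $x$ is a dip. Let $L'$ be the resulting new value of $L$.
\begin{itemize}
\item If $L'\ge q$, subtract $b\varphi_{x,q}$ from $f$ in case $x$ is a dip. This function vanishes on $Y$. Then report $f(x)$ and update $S$, $L$ and $\theta$.
\item If $L'<q$, then $\Delta<q$, because $L\ge q$. Make the \emph{final move}: add to $f$ the function $g$ of Lemma~\ref{lem:last}, and never change $f$ again.
\end{itemize}

\emph{Invariants.} The following hold before the final move.
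\begin{enumerate}
\item[(I1)] Neither $L$ nor $\theta$ ever increases, and each new dip divides $L$ by at least $M$.
\item[(I2)] If $y'$ was evaluated after $y$, then $|y-y'|\ge\theta(y')$.
\item[(I3)] Distinct dips are at distance at least $ML/2$.
\end{enumerate}
For (I1), a new dip $x$ has $L'\le\Delta<\theta(x)\le L/M$. Since $\theta$ is $M^{-2}$-Lipschitz, $M^{-1}(L'-|u-x|/M)\le\theta(u)$ for all $u$, so the new dip does not raise the threshold. For (I2), consider the arrival of $x$. If $\Delta\ge\theta(x)$, use (I1). Otherwise $x$ or a nearest point of $Y$ is a dip, so the new threshold is at most $L'\le\Delta$. For (I3), a design point nearest to a new dip $x$ is at distance at least $L$ from the older dips. Hence $x$ is at distance at least $L-L/M\ge ML'/2$ from them.

By (I1), at most $\log(1/q)/\log M\le1/(s\varepsilon')$ dips are created before the final move, and they lie in $\Ba(w,1/M)$. By (I3), their bumps have disjoint supports, so $-b\le f\le0$ before the final move. That move, if it occurs, takes place at a point of $\Ba(w,2/M)$. Thus $f$ changes only finitely often, always vanishes on $G$, and always satisfies $\|f\|_{\Hi^\beta}\lesssim b+bq^{-s}\lesssim1/M$. It therefore stays in the unit ball of $\Hi^\beta(\Omega)$, and its last version is consistent with the entire run.

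\emph{The cost.} Suppose that the cost $N$ is finite, and let $Y$ consist of the first $N$ points, so that $E_Y\le\delta$. We show that the final move has been made by then.

Suppose first that there has been neither a dip nor a final move. Then $f_Y^*\le0$ and $R_Y\gtrsim|f(x_1)|=b$, so Lemma~\ref{lem:var} gives $N^{\alpha/d}\gtrsim M^\kappa$. Since $\kappa>3\alpha$, we get $h_Y\lesssim M^{-\kappa/\alpha}=o(M^{-3})$. By (I2), however, the points of $Y$ in $\Ba(w,1/(2M))$ are $(M^{-3}/2)$-separated. These two facts are incompatible.

Suppose next that there are dips but there has been no final move. Let $x_0$ be a dip at distance $L$ from another design point, and put
\[
U(u)=-m_Y(x_0+Lu)/b,\qquad Z=(Y-x_0)/L,\qquad\lambda=\lambda_0L\le\lambda_0M^{-2}.
\]
The function $-b\varphi_{x_1,r}-b\sum_{y\in S}\varphi_{y,L}$ equals $f$ on $Y$. Hence $R_Y\lesssim bL^{-\nu}$ and $\|U\|_\lambda\lesssim1$. On $\Ba(x_0,ML/2)$ we have $\theta\ge L/(2M)$, so (I2) and (I3) give the remaining hypotheses of Lemma~\ref{lem:gibbs}. It follows that $m_Y>bM^{-\kappa}=\delta$ at some point of $\Ba(x_0,ML)\subset G'$. Since $f_Y^*\le0$, \eqref{eq:EI} gives $E_Y>\delta$, a contradiction.

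So the final move has been made. Now $f_Y^*\le b$, and \eqref{eq:EI} gives $m_Y\le b+\delta\le3b$ on $\Omega$. Lemma~\ref{lem:last} yields $R_Y\gtrsim bq^{-\nu}$, while Lemma~\ref{lem:var} yields $R_Y\lesssim bN^{\alpha/d}$. Therefore
\[
N\gtrsim q^{-d\nu/\alpha}=\delta^{-(1-(\kappa+1)\varepsilon')/\gamma},
\]
and so $N\ge\delta^{-1/\gamma+\varepsilon}$ for small $\delta$.
\end{proof}

\begin{cor}\label{cor:sharp}
Suppose that Assumption~\ref{ass} holds on each $\X_i$, and let $N_i^*(\delta)$ be the optimal cost on $\X_i$. If $\beta_i=\alpha$, then $N_i^*(\delta)\asymp(B_i/\delta)^{1/\gamma_i}$ as $\delta\to0$, for every kernel. If $k$ is a Mat\'ern kernel with $1<\nu<2$, then for all $\beta_i,\beta_j\in(d/2,\alpha]$,
\[
\lim_{\delta\to0}\frac{\log N_i^*(\delta)}{\log(1/\delta)}=\frac1{\gamma_i},\qquad
\lim_{\delta\to0}\frac{\log N_i^*(\delta)}{\log N_j^*(\delta)}=\frac{2\beta_j-d}{2\beta_i-d}.
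\]
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:safe} with Theorem~\ref{thm:lowgen} for the first claim and with Theorem~\ref{thm:lowmat} for the second. If $\beta_i-d/2=1$, apply Theorem~\ref{thm:safe} with orders increasing to $\beta_i$. This is allowed because $\Gamma_0$ does not depend on the order.
\end{proof}

\begin{rem}
Some restriction on the kernel is needed in Theorem~\ref{thm:lowmat}. Let $d=1$ and $k(x,y)=e^{-|x-y|}$, so that $\nu=1/2$, and let $Y$ be a uniform grid of $N$ points that includes the endpoints. Between grid points $m_Y''=m_Y$, so $m_Y\le f_Y^*+CBN^{-2}$. Lemmas~\ref{lem:zeros} and~\ref{lem:norm} give $\hat\sigma_YP_Y\lesssim BN^{-\beta}$. Hence $E_Y\lesssim BN^{-\beta}$, and for this kernel it is Theorem~\ref{thm:lowgen} that is sharp.
\end{rem}

\section{Conclusions}

Sequential designs reach a common EI level with polynomially fewer evaluations than the quasi-uniform allocation~\eqref{eq:old} prescribes, for every Sobolev kernel and every local smoothness. For Mat\'ern kernels with $1<\nu<2$, polynomially denser sampling of rougher subdomains is both sufficient and, in the worst case, necessary, and the allocation exponent is exactly $(2\beta_j-d)/(2\beta_i-d)$.

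Like the theory in~\cite{dk}, these results concern a fixed partition, regional models and the level of the acquisition function. They bound the time at which that level is first reached, and they do not assert that the regret is then of order $\delta$. Two questions remain open. For other kernels and $\beta<\alpha$, including the Mat\'ern kernel with $\nu=5/2$, we have shown only that the exponent of the optimal cost lies between $d/\beta$ and $1/\gamma$. We also do not know whether plain EI attains the exponent $\gamma$ outside the cases of Theorem~\ref{thm:plain}.

\end{document}
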